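# Each Sub-optimal Expert Costs the Square Root of the Horizon: The Demonstration Complexity of Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Inverse Reinforcement Learning (IRL), observing sub-optimal experts of known quality shrinks the set of rewards that explain an optimal expert. We determine how many demonstrations each of these experts must provide for this set to be learned with a generative model. The known lower bound does not depend on the effective horizon $H$, while the known upper bound is at least quadratic in $H$. We show that neither is tight. Suppose that there are $S$ states, and that each expert is within $\xi$ of optimal and plays each of its actions with probability at least $p$. For accuracy $\epsilon$, the minimax number of demonstrations per expert is

$$\widetilde\Theta\left(\min\{S,\,1+\sqrt{pH}\}\cdot\frac{S\min\{1,\xi/p\}^2}{p\,\epsilon^2}\right).$$

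The lower bound holds for all experts at once, even if the dynamics are known. A plug-in estimator attains it with unknown dynamics, and the two bounds match up to universal constants as the risk tends to zero.

## 1 INTRODUCTION

Many rewards make a given policy optimal (Ng and Russell, 2000). One response to this ambiguity is to estimate all of them, that is, the *feasible reward set* (Metelli et al., 2021, 2023). Poiani et al. (2024) showed that this set can become much smaller if we also observe sub-optimal experts whose performance loss has a known bound. They analyzed a uniform sampling algorithm and proved it minimax optimal when these losses are small.

Their optimality result counts queries that return a transition together with an action of *every* expert. These samples usually have very different prices. A transition may come from a simulator, while each demonstration takes the time of a person. Poiani et al. (2024, Appendix E) therefore also propose to count the samples of each expert separately, and they give a lower bound for this count. That bound is independent of the horizon, whereas their algorithm queries every expert a number of times that is at least quadratic in it. This leaves two questions:

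- **(Q1)** How sensitive is the feasible set to errors in the policy of a sub-optimal expert?
- **(Q2)** How many demonstrations must each expert give? In particular, can the dependence on the horizon be removed?

**Contributions and Outline.** After the preliminaries (Section 2), we answer (Q1) with a bound on the total sensitivity of an expert's constraints, and with a random walk that amplifies small policy errors (Section 3). We then answer (Q2) with matching bounds (Section 4). The dependence on the horizon can be reduced to $\sqrt H$, and no further. The table gives the number of demonstrations per expert, with $q=\min\{1,\xi/p\}$ and logarithms omitted.

| | Lower bound | Upper bound |
|---|---|---|
| Poiani et al. (2024), $\xi<p$ | $\dfrac{q^2S}{p\epsilon^2}$ | $\dfrac{q^2S}{p\epsilon^2}+\dfrac{H^2S^2A}{\epsilon^2}$ |
| This work, every $\xi$ | $\min\{S,1+\sqrt{pH}\}\dfrac{q^2S}{p\epsilon^2}$ | $\min\{S,1+\sqrt{pH}\}\dfrac{q^2S}{p\epsilon^2}$ |

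The same tools give a minimax rate of $H^{5/2}$, in place of the usual $H^3$, for policy evaluation when the non-zero transition probabilities are bounded below. Sections 5 and 6 discuss earlier work and open questions. All proofs are in the appendices.

## 2 PRELIMINARIES

**Notation.** Inequalities between vectors are element-wise. We write $\mathcal H_\infty$ for the Hausdorff distance induced by $\|\cdot\|_\infty$. The symbols $C$ and $c_0$ denote positive universal constants.

**Markov Decision Processes.** An MDP without reward has $S$ states, $A$ actions, a kernel $P$ and a discount factor $\gamma\in(0,1)$. The effective horizon is $H=1/(1-\gamma)$. The *support* of a policy $\pi$ is the set of pairs $(s,a)$ with $\pi(a|s)>0$. The policy is *$p$-bounded* if $\pi(a|s)\ge p$ on its support.

**Operators and Values.** Let $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$, $\pi g(s)=\sum_a\pi(a|s)g(s,a)$ and $Ef(s,a)=f(s)$. The entry $d^\pi(x,s)$ of $d^\pi=(I-\gamma\pi P)^{-1}$ is the expected discounted number of visits to $s$ from $x$. For a *cost* $c\in\mathbb R_{\ge0}^{S\times A}$, define

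$$W^\pi_c=d^\pi\pi c,\qquad \|c\|_\pi=\|W^\pi_c\|_\infty .$$

**IRL with Sub-optimal Experts.** An instance $\mathfrak B$ consists of an MDP without reward, a deterministic optimal expert $\pi_{E_1}$, and $n$ sub-optimal experts $\pi_{E_2},\dots,\pi_{E_{n+1}}$ with known levels $\xi_i>0$. A reward $r\in[0,1]^{S\times A}$ is *feasible* if it makes $\pi_{E_1}$ optimal and each $\pi_{E_i}$ loses at most $\xi_i$ from every state.

Let $V_r$ be the value of $\pi_{E_1}$ under $r$, and define the *gap* $\zeta_r$ by

$$r=-\zeta_r+(E-\gamma P)V_r. \tag{1}$$

The gap is linear in $r$ and vanishes on the support of $\pi_{E_1}$. Conversely, if $\zeta$ vanishes on that support, then $-\zeta+(E-\gamma P)V$ has gap $\zeta$ for every $V$. In particular, adding a constant to $r$ does not change its gap. By Poiani et al. (2024, Section 3.2), the feasible set is

$$\mathcal R_{\mathfrak B}=\left\{r\in[0,1]^{S\times A}:\ \zeta_r\ge0,\ \ \|\zeta_r\|_{\pi_{E_i}}\le\xi_i\ \text{ for all } i\ge2\right\}. \tag{2}$$

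**Problem Class.** Fix $S,A,n,\gamma,p,\xi$. The class $\mathfrak C$ contains the instances in which every sub-optimal expert is $p$-bounded and has $\xi_i\le\xi$. Thus $p$ plays the role of the smallest non-zero action probability $\pi_{\min}$ of Poiani et al. Throughout,

$$q=\min\{1,\xi/p\},\qquad \kappa=\min\{S,\,1+\sqrt{pH}\}.$$

## 3 SUB-OPTIMAL EXPERTS AND THE SENSITIVITY OF THE FEASIBLE SET

This section is deterministic. We first reduce the error on the feasible set to a relative error on values (Section 3.1). We then study how values react to the policy (Section 3.2). The proofs are in Appendix A.

### 3.1 From Values to Feasible Sets

**Lemma 1.** *Let $\mathfrak B$ and $\mathfrak B'$ share $\gamma$, $\pi_{E_1}$ and the levels $\xi_i\le\xi$.*

*(i) Suppose that they share the kernel and that, for each $i\ge2$, the policies $\pi_{E_i}$ and $\pi'_{E_i}$ are $p/2$-bounded with the same support. If $\|\zeta\|_{\pi_{E_i}}$ and $\|\zeta\|_{\pi'_{E_i}}$ are within a factor $1+\eta$ for all $\zeta\ge0$ and $i\ge2$, then $\mathcal H_\infty(\mathcal R_{\mathfrak B},\mathcal R_{\mathfrak B'})\le2q\eta$.*

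*(ii) Suppose that they share all policies and that $\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1\le\beta$ for all $(s,a)$. Then $\mathcal H_\infty(\mathcal R_{\mathfrak B},\mathcal R_{\mathfrak B'})\le2H\beta$.*

It therefore suffices to learn $\|\zeta\|_{\pi_{E_i}}$ to relative error of order $\epsilon/q$, for all $\zeta\ge0$ at once.

### 3.2 From Policies to Values

Fix a policy $\mu$ and a cost $c>0$. Let $W=W^\mu_c$, and let $\Delta=c+\gamma PW-EW$ be the corresponding advantage. The *sensitivity* of $W(x)$ to the state $s$ is

$$\sigma(x,s)=\frac{d^\mu(x,s)}{W(x)}\max_{a:\,\mu(a|s)>0}|\Delta(s,a)|.$$

The next lemma describes the effect of changing the policy in one state.

**Lemma 2.** *For all states $x$ and $s$, the following hold.*

*(i) Each of the numbers $d^\mu(x,s)\,\mu(a|s)\,|\Delta(s,a)|/W(x)$ is at most $1$, and their sum over $a$ is at most $2$.*

*(ii) There is $b\in\mathbb R^A_{>0}$ with $\langle\mu(\cdot|s),b\rangle=1$ such that, for every policy $\mu'$ obtained from $\mu$ by adding a vector $v$ to $\mu(\cdot|s)$,*

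$$W^{\mu'}_c(x)-W(x)=\frac{d^\mu(x,s)\,\langle v,\Delta(s,\cdot)\rangle}{1+\langle v,b\rangle}.$$

If $\mu$ is $p$-bounded, part (i) gives $\sigma(x,s)\le1/p$ for every horizon. A dependence on $H$ can thus arise only if many states are sensitive together. The following theorem limits this effect.

**Theorem 1.** *Let $\mu$ be $p$-bounded, let $c>0$, and put $\Lambda=1+\log(\max W/\min W)$. Then, for every $x$,*

$$\sum_s\sigma(x,s)\le\frac1p\min\left\{S,\ 3\Lambda\big(1+\sqrt{pH}\big)\right\}.$$

Up to the factor $\Lambda$, at most about $\sqrt{pH}$ states can have the largest possible sensitivity. This is also the distance that a lazy random walk travels within the horizon, which suggests the next example.

**Example 1 (Corridor).** Fix $u\le1/4$ and an integer $\ell\ge1$. The corridor has interior positions $1,\dots,2\ell-1$ and exits $0$ and $2\ell$. At an interior position, action $a_2$ moves one step right. Action $a_1$ moves one step left with probability $u/(1-u)$, and otherwise stays. A policy that plays $a_2$ with probability $u$ then moves in each direction with probability $u$.

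Now let the policy play $a_2$ with probability $u(1+\theta)$ at all interior positions. Define $\phi_\theta(j)=\mathbb E_j[\gamma^T]$, where $T$ is the time of exit at $2\ell$, and $T=\infty$ if the walk exits at $0$.

**Lemma 3.** *If $\gamma\ge1/2$, $1\le\ell\le\sqrt{uH}$ and $0\le\theta\le1/\ell$, then $\phi_\theta(\ell)-\phi_0(\ell)\ge\theta\ell/84$.*

The corridor multiplies a relative policy error by its length. Detecting a change $\eta$ in $\phi$ requires detecting a bias $\theta\approx\eta/\ell$. This takes about $\ell^2/(u\eta^2)$ demonstrations, or $\ell/(u\eta^2)$ per state. The lower bound of the next section makes this count rigorous.

## 4 LEARNING THE FEASIBLE SET FROM FEW DEMONSTRATIONS

We now define the sampling model (Section 4.1), state the lower bound (Section 4.2), and show that it is attained (Section 4.3). The proofs are in Appendix B.

### 4.1 PAC Framework

The learner knows the parameters of $\mathfrak C$ and the levels $\xi_i$. At each step it adaptively requests either a transition from a pair $(s,a)$, or a *demonstration* $a\sim\pi_{E_i}(\cdot|s)$ for an expert and a state of its choice. It stops almost surely and returns a non-empty set $\widehat{\mathcal R}$. It is *$(\epsilon,\delta)$-correct* if

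$$\mathbb P\big(\mathcal H_\infty(\mathcal R_{\mathfrak B},\widehat{\mathcal R})>\epsilon\big)\le\delta\qquad\text{for every }\mathfrak B\in\mathfrak C.$$

Let $\tau_i$ be the number of demonstrations requested from expert $i$. This is the accounting of Poiani et al. (2024, Appendix E), except that we let the learner query one source at a time and return any set. Lower bounds in our model therefore also apply to theirs.

### 4.2 Statistical Lower Bound

**Theorem 2.** *Let $S\ge3$, $A\ge2$, $\gamma\ge1/2$, $p\le1/4$, $\xi>0$, $\epsilon\le q/4000$ and $\delta\le1/8$. There is an instance in $\mathfrak C$ on which every $(\epsilon,\delta)$-correct algorithm satisfies*

$$\mathbb E[\tau_i]\ \ge\ c_0\,\frac{\kappa\,q^2S}{p\,\epsilon^2}\log\frac1\delta\qquad\text{for all } i\in\{2,\dots,n+1\}.$$

*This holds even if the algorithm is given $P$ and $\pi_{E_1}$. If $\xi\le\min\{H,pH^2\}/4$, all levels $\xi_i$ of the instance equal $\xi$.*

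For $\xi<p$, Theorem 2 exceeds the per-expert lower bound of Poiani et al. by the factor $\kappa$. It also covers $\xi\ge p$, where they give no lower bound on demonstrations.

The new factor does not come from rare actions. With two actions, $p=\xi=1/4$ and $S\ge\sqrt H$, every expert must give $\Omega(\sqrt H\,\epsilon^{-2}\log(1/\delta))$ demonstrations per state on average.

The theorem is consistent with the minimax optimality result of Poiani et al. Since $\sqrt{H/p}\le H+1/p$, the new term is absorbed by their two terms when one query returns all samples together. It becomes visible when demonstrations are counted separately, and it dominates the total sample count when $n$ is large.

### 4.3 Uniform Sampling with Separate Budgets

> **Algorithm 1.** Input: integers $m$ and $N$.
> 1. Query $\pi_{E_1}$ once in each state.
> 2. Draw $m$ transitions from each pair, and form the empirical kernel $\widehat P$.
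> 3. Draw $N$ demonstrations from each sub-optimal expert in each state, and form the empirical policies $\hat\pi_{E_i}$.
> 4. Return the feasible set of the resulting empirical instance.

**Theorem 3.** *Let $\epsilon\le q$ and $\delta\in(0,1)$, and define*

$$\mathcal L=\min\left\{\log\frac{eSH}{p}\,\log\frac{4SAn}{\delta},\ \ \log\frac{2n}{\delta}+SA\log\frac{11H}{p\epsilon}\right\}.$$

*Algorithm 1 is $(\epsilon,\delta)$-correct with*

$$N=\left\lceil C\,\frac{\kappa\,q^2}{p\,\epsilon^2}\,\mathcal L\right\rceil,\qquad m=\left\lceil\frac{32H^2}{\epsilon^2}\Big(S+\log\frac{2SA}{\delta}\Big)\right\rceil .$$

Each sub-optimal expert gives $SN$ demonstrations. By the first term in $\mathcal L$, this matches Theorem 2 up to logarithmic factors. By the second, it matches up to a universal constant for all sufficiently small $\delta$. Under the assumptions of Theorem 2, the minimax number of demonstrations from all sub-optimal experts is therefore

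$$\Theta\left(\frac{n\,\kappa\,q^2S}{p\,\epsilon^2}\log\frac1\delta\right)\qquad\text{as }\delta\to0 .$$

The saving in demonstrations requires no additional transitions. Poiani et al. (2024, Section 4.2) prove a lower bound of $\Omega(H^2SA(S+\log(1/\delta))/\epsilon^2)$ on instances that differ only in their kernels. Our budget $SAm$ matches it up to logarithms.

**Technical Remark.** Lemma 2 and Theorem 1 suggest that $\log W^{\hat\pi}_c(x)$ has variance of order $\kappa/(pN)$. A first-order expansion around the true policy does not prove this. At our sample size, $H\|\hat\pi(\cdot|s)-\pi(\cdot|s)\|_1$ can be much larger than one, so the usual remainder bounds fail. We instead insert the demonstrations into the true policy one at a time, visiting the states in random order. Theorem 1 then controls the drift and the variance of every step.

The same arguments apply to ordinary policy evaluation (proof in Appendix C).

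**Corollary 1.** *Consider Markov reward processes with $S\ge4$ states, known rewards in $[0,1]$, and unknown transition probabilities in $\{0\}\cup[p,1]$, where $1/H\le p\le1/8$. Let $\epsilon\le H/200$ and $\delta\le1/8$. The minimax number of generative samples needed to estimate the value function within $\epsilon$ in $\|\cdot\|_\infty$, with probability $1-\delta$, lies between $c_0K\log(1/\delta)$ and $CK\log(S/\delta)$, where*

$$K=\frac{S}{\epsilon^2}\min\left\{\frac{SH^2}{p},\ \frac{H^{5/2}}{\sqrt p}\right\}.$$

## 5 RELATED WORKS

**Feasible Sets and Sub-optimal Experts.** Metelli et al. (2021, 2023) study the estimation of the feasible set of one optimal expert. The closest work to ours is Poiani et al. (2024). The model, the description (2) and the per-expert count are theirs. So is the idea of separating two instances through the largest feasible gap of one action, which we use in Theorem 2. In their hard instance for demonstrations, each informative state is visited at most once, and the horizon plays no role.

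Kim et al. (2026) remove the optimal expert and study when imperfect demonstrators determine the reward set. Barbara et al. (2026) obtain minimax rates for feasible payoff sets in bimatrix games, which have no dynamics. They restore feasibility by rescaling the payoff, and they change one component of the instance at a time. Lemma 1 and the proof of Theorem 3 use the same two devices.

**Perturbation Bounds and Policy Evaluation.** Lemma 2(i) is a discounted counterpart of the entrywise perturbation bounds for stationary distributions of O'Cinneide (1993) and Thiede et al. (2015). Bounds of this kind account for the term $S$ in Theorem 1. For the term $\sqrt{pH}$, we adapt the total variance argument of Azar et al. (2013), with an entropy in place of the square.

The $H^3$ lower bound of Azar et al. uses transition probabilities of order $1/H$, and Corollary 1 recovers that rate at $p=1/H$. Pananjady and Wainwright (2021) and Khamaru et al. (2021) give instance-dependent bounds on the additive error for a fixed reward. Theorem 3 requires relative error for all costs simultaneously.

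## 6 CONCLUSIONS

We determined the number of demonstrations that each sub-optimal expert must give for the feasible reward set to be learned. It exceeds the previous lower bound by the factor $\min\{S,1+\sqrt{pH}\}$, whether or not the dynamics are known.

Our bounds leave a logarithmic gap for moderate $\delta$, and they assume a known $p$ and a deterministic optimal expert. They are also worst-case bounds. It remains open whether allocating demonstrations according to estimated sensitivities gives instance-optimal guarantees.

---

# Supplementary Materials

Appendix A proves the deterministic results of Section 3. Appendix B proves the lower bound and then the upper bound. Appendix C proves Corollary 1.

## A Proofs of Section 3

### A.1 Proof of Lemma 1

The assumptions are symmetric. It thus suffices to map each $r\in\mathcal R_{\mathfrak B}$ to a nearby $r'\in\mathcal R_{\mathfrak B'}$. Write $\zeta=\zeta_r$.

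(i) If $q=1$, take $r'=r/(1+\eta)$. It is feasible for $\mathfrak B'$ by (2), and $\|r'-r\|_\infty\le\eta$.

Otherwise $q=\xi/p$. Since $\pi_{E_i}\zeta\le\|\zeta\|_{\pi_{E_i}}\le\xi$, we have $\zeta\le2q$ on the support of every sub-optimal expert. Put

$$t=2q\eta,\qquad f=\frac{\eta}{1+\eta}\min\{\zeta,2q\}\in[0,t]^{S\times A},\qquad r'=\frac{r+f}{1+t}\in[0,1]^{S\times A}.$$

The function $f$ vanishes on the support of $\pi_{E_1}$, so $\zeta_{r'}=(\zeta-f)/(1+t)\ge0$. On the supports of the sub-optimal experts, $\zeta_{r'}\le\zeta/(1+\eta)$. Hence $r'\in\mathcal R_{\mathfrak B'}$. Moreover, $|r'-r|=|f-tr|/(1+t)\le t$.

(ii) Put $t=H\beta$ and $\tilde r=-\zeta+(E-\gamma P')V_r$. By (1) and $0\le V_r\le H$, we have $|\tilde r-r|\le t$. Hence $r'=(\tilde r+t)/(1+2t)$ takes values in $[0,1]$, and

$$|r'-r|\le|\tilde r-r|+t\,|1-2r|\le2t.$$

The gap of $r'$ under $P'$ is $\zeta/(1+2t)$. Let $W$ and $W'$ be the values of the cost $\zeta$ for an expert $\pi$ under $P$ and $P'$. Then

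$$W'-W=\gamma(I-\gamma\pi P')^{-1}\pi(P'-P)W,$$

so $\|W'\|_\infty\le(1+t)\|W\|_\infty$. Therefore $r'\in\mathcal R_{\mathfrak B'}$. ∎

### A.2 Proof of Lemma 2

Start from $(s,a)$ and follow $\mu$ until the first return to $s$, at time $T\in\{1,2,\dots,\infty\}$. Let $f_a>0$ be the expected discounted cost paid before time $T$, and let $y_a=1-\mathbb E[\gamma^T]>0$.

Starting from $x$, let $T_s\ge0$ be the hitting time of $s$. Put $h=\mathbb E_x[\gamma^{T_s}]$, and let $w\ge0$ be the expected discounted cost paid before $T_s$.

None of $f,y,h,w$ depends on $\mu_s:=\mu(\cdot|s)$. By the Markov property,

$$W(s)=\frac{\langle\mu_s,f\rangle}{\langle\mu_s,y\rangle},\quad W(x)=w+hW(s),\quad d^\mu(x,s)=\frac{h}{\langle\mu_s,y\rangle},\quad\Delta(s,a)=f_a-y_aW(s).$$

Consequently,

$$d^\mu(x,s)\,\mu_s(a)\,\Delta(s,a)=hW(s)\left(\frac{\mu_s(a)f_a}{\langle\mu_s,f\rangle}-\frac{\mu_s(a)y_a}{\langle\mu_s,y\rangle}\right).$$

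The bracket is a coordinate of the difference of two probability vectors, and $hW(s)\le W(x)$. This proves (i).

For (ii), apply the first two identities to $\mu'$ and use $\langle\mu_s,\Delta(s,\cdot)\rangle=0$:

$$W^{\mu'}_c(x)-W(x)=h\,\frac{\langle\mu_s+v,\ f-W(s)y\rangle}{\langle\mu_s+v,y\rangle}=\frac{h\,\langle v,\Delta(s,\cdot)\rangle}{\langle\mu_s+v,y\rangle}.$$

The claim follows with $b=y/\langle\mu_s,y\rangle$. ∎

### A.3 Proof of Theorem 1

The bound $S/p$ follows from Lemma 2(i). For the other bound, define

$$B=\max W,\qquad F=\gamma PW,\qquad\bar F=\mu F,\qquad J(s)=\max_{a:\,\mu(a|s)>0}|F(s,a)-\bar F(s)|.$$

We have $0<F\le B$ and $\bar F\le W=\mu c+\bar F$. On the support of $\mu$, both $c(s,a)$ and $\mu c(s)$ lie in $[0,\mu c(s)/p]$. Hence $|\Delta(s,a)|\le\mu c(s)/p+J(s)$ there, and

$$\sum_s\sigma(x,s)\le\frac1p+\frac{d^\mu J(x)}{W(x)}. \tag{3}$$

**Step 1: An Entropy Bound.** Let $\psi(y)=y\log(eB/y)$. On $[0,B]$, this function is increasing and concave, with $\psi(0)=0$ and $\psi''(y)=-1/y$. Put $D=\psi(\bar F)-\mu\psi(F)\ge0$.

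Concavity and $\psi(0)=0$ give $\psi(F)\ge\gamma P\psi(W)$. Monotonicity gives $\psi(\bar F)\le\psi(W)$. Thus $D\le(I-\gamma\mu P)\psi(W)$. Since $d^\mu$ has non-negative entries,

$$d^\mu D\le\psi(W)\le\Lambda W. \tag{4}$$

**Step 2: Bounding $J$ by $D$.** Expand $\psi$ to second order around $\bar F(s)$. The linear term has mean zero under $\mu(\cdot|s)$, so

$$D(s)\ge\sum_a\mu(a|s)\frac{(F(s,a)-\bar F(s))^2}{2\max\{F(s,a),\bar F(s)\}}\ge\frac{p\,J(s)^2}{2\,(W(s)+J(s))}.$$

Solving this quadratic inequality gives

$$J\le\frac{2D}p+\sqrt{\frac{2DW}p}. \tag{5}$$

**Step 3: Summing over the States.** We have $(\gamma\mu P)^tW\le\min\{W,\gamma^tB\}$. Also $B\le e^{\Lambda-1}W$ and $\gamma^t\le e^{-t/H}$. Hence

$$d^\mu W\le W\sum_{t\ge0}\min\{1,e^{\Lambda-1-t/H}\}\le(1+H\Lambda)W\le2H\Lambda W. \tag{6}$$

Apply $d^\mu$ to (5), and use the Cauchy–Schwarz inequality with (4) and (6):

$$d^\mu J\le\frac{2\,d^\mu D}{p}+\sqrt{\frac{2\,(d^\mu D)(d^\mu W)}p}\le\frac{2\Lambda(1+\sqrt{pH})}{p}\,W.$$

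Substituting into (3) and using $\Lambda\ge1$ completes the proof. ∎

### A.4 Proof of Lemma 3

Let $K_\theta$ be the transition operator of the walk. At an interior position $j$,

$$K_0f(j)=f(j)+u\big[f(j+1)-2f(j)+f(j-1)\big],$$

$$(K_\theta-K_0)f(j)=u\theta\Big[f(j+1)-f(j)+\tfrac u{1-u}\big(f(j)-f(j-1)\big)\Big].$$

We have $\phi_\theta=\gamma K_\theta\phi_\theta$ in the interior, with $\phi_\theta(0)=0$ and $\phi_\theta(2\ell)=1$. For $\theta=0$, the solution is

$$\phi_0(j)=\frac{\sinh(\omega j)}{\sinh(2\omega\ell)},\qquad\text{where }\omega>0\text{ and } 2(\cosh\omega-1)=\frac1{\gamma uH}.$$

Thus $\omega^2\le2/(uH)\le2/\ell^2$. Since $\sinh y\le3y$ on $[0,2\sqrt2]$, every increment of $\phi_0$ is at least $\omega/\sinh(2\omega\ell)\ge1/(6\ell)$. In the interior, it follows that

$$(I-\gamma K_\theta)(\phi_\theta-\phi_0)=\gamma(K_\theta-K_0)\phi_0\ge\frac{u\theta}{12\ell}.$$

Now take $f(j)=j(2\ell-j)$. Its increments are at most $2\ell$ in absolute value, so

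$$(I-\gamma K_\theta)f=(1-\gamma)f+\gamma(I-K_0)f-\gamma(K_\theta-K_0)f\le\frac{\ell^2}H+2u+4u\theta\ell\le7u.$$

Therefore $h=\phi_\theta-\phi_0-\theta f/(84\ell)$ vanishes at both exits and satisfies $h\ge\gamma K_\theta h$ in the interior. As $\gamma<1$, it cannot have a negative minimum. The claim is the inequality $h(\ell)\ge0$. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 2

**Step 1: Parameters.** All experts have level $\bar\xi=\min\{\xi,H/4,pH^2/4\}$. Define

$$z=\frac{\bar\xi}p,\qquad\nu=\min\Big\{1,\frac H{4z}\Big\},\qquad M=\max\{1,4z\nu\},\qquad\lambda=\frac{M-1}{H-1}.$$

Since $H\ge2$ and $p\le1/4$, we have $\min\{1,z\}=q$. Since $z\nu=\min\{z,H/4\}$, we have $1\le M\le H$ and $\lambda\in[0,1]$. Using $z\le H^2/4$ and $\gamma H=H-1$, we also get

$$\nu\ge\frac1H,\qquad M=1+\gamma\lambda H,\qquad\frac q4\le\frac{z\nu}M\le\frac14,\qquad\bar\xi\lambda\le\frac{H\lambda}4\le\frac M2. \tag{7}$$

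Finally, let

$$\ell=\min\Big\{\big\lfloor\sqrt{pH}\big\rfloor,\Big\lfloor\frac{S-2}2\Big\rfloor\Big\},\qquad\bar\ell=\max\{1,\ell\},\qquad\theta=\frac{4000\,\epsilon}{q\bar\ell}\le\frac1{\bar\ell}.$$

Either $1+\sqrt{pH}\le\ell+2$ or $S\le2\ell+3$. In both cases $\bar\ell\ge\kappa/5$.

**Step 2: Base and Alternative Instances.** A *block* contains a gate $g$ and two absorbing states $\top$ and $\bot$. If $\ell\ge1$, it also contains the corridor of Example 1 with $u=p$. Exit $0$ is $\top$, exit $2\ell$ is $g$, and position $\ell$ is called the *entrance*. If $\ell=0$, there is no corridor and the entrance is $\top$. At the gate:

- action $a_1$ leads to the entrance with probability $\nu$, and otherwise stays at $g$;
- action $a_2$ leads to $\bot$ with probability $\lambda$, and otherwise acts as $a_1$.

All other actions are copies of $a_1$. A block has at most $\min\{S,4\bar\ell\}$ states, so we can form at least $S/(8\bar\ell)$ disjoint blocks. Any remaining states are absorbing.

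The optimal expert always plays $a_1$. In the *base instance*, every sub-optimal expert plays $a_2$ with probability $p$ at the gates and at the interior corridor positions, and plays $a_1$ otherwise.

For each expert $i\ge2$ and each block $G$, the *alternative instance* $(i,G)$ changes only expert $i$ in block $G$. It raises the probability of $a_2$ to $p(1+\theta)$ at all interior corridor positions if $\ell\ge1$, and at the gate if $\ell=0$. Since $p(1+\theta)\le1/2$, all these instances belong to $\mathfrak C$. They share $P$, $\pi_{E_1}$ and the levels.

**Step 3: The Largest Feasible Gap.** Fix a block. Consider an expert that plays $a_2$ at the gate with probability $u'$, and whose discounted probability of reaching $g$ from the entrance is $\phi$. Conditioning on the first step,

$$\frac1{d^\pi(g,g)}=1-\gamma(1-u'\lambda)(1-\nu+\nu\phi).$$

By (2), a feasible reward satisfies $d^\pi(g,g)\,u'\,\zeta_r(g,a_2)\le\bar\xi$. That is,

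$$\zeta_r(g,a_2)\le k(u',\phi):=\frac{\bar\xi}{u'}\Big[1-\gamma(1-u'\lambda)(1-\nu+\nu\phi)\Big]. \tag{8}$$

Let $k_0$ be this bound in the base instance. Let $k_1$ be the bound imposed by expert $i$ in the alternative $(i,G)$.

We claim that $k_0$ is attained by a feasible reward. By (7),

$$k_0\le z\Big(\frac1H+p\lambda+\nu\Big)\le2z\nu+\bar\xi\lambda\le M.$$

Put $t=k_0/M\in[0,1]$. Let $r_0$ equal $1-t$ at $(g,a_2)$ and at all pairs $(\bot,a)$ of this block, and let it equal $1$ elsewhere. The optimal expert never enters $\bot$ from another state. Hence $V_{r_0}$ equals $(1-t)H$ at this $\bot$ and $H$ elsewhere. The only non-zero gap is

$$\zeta_{r_0}(g,a_2)=t(1+\gamma\lambda H)=k_0.$$

Since $d^\pi(x,g)\le d^\pi(g,g)$ for all $x$, the reward $r_0$ is feasible in the base instance.

**Step 4: Separation in Hausdorff Distance.** For any $f\in\mathbb R^{S\times A}$,

$$\zeta_f(g,a_2)=f(g,a_1)-f(g,a_2)+\gamma\lambda\big(PV_f(g,a_1)-V_f(\bot)\big).$$

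As $\|V_f\|_\infty\le H\|f\|_\infty$, this is at most $2M\|f\|_\infty$ in absolute value. By linearity and (8), every reward that is feasible in the alternative lies at distance at least $(k_0-k_1)/(2M)$ from $r_0$.

If $\ell\ge1$, Lemma 3 and $\gamma(1-p\lambda)\ge3/8$ give

$$k_0-k_1=z\nu\,\gamma(1-p\lambda)\big(\phi_\theta(\ell)-\phi_0(\ell)\big)\ge\frac{z\nu\,\theta\ell}{224}.$$

If $\ell=0$, then $\phi=0$ in both instances, and

$$k_0-k_1=z\big(1-\gamma(1-\nu)\big)\frac\theta{1+\theta}\ge\frac{z\nu\,\theta}2.$$

In both cases, (7) shows that the two feasible sets are at Hausdorff distance at least $q\theta\bar\ell/1792>2\epsilon$.

**Step 5: Change of Measure.** We use Lemma 1 of Kaufmann et al. (2016), treating each possible query $j$ as an arm. Suppose that its answer has mutually absolutely continuous laws $Q_j$ and $Q'_j$ in two instances, and let $N_j$ be the number of times it is made. The lemma states that every event $\mathcal E$ determined at an almost surely finite stopping time satisfies

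$$\sum_j\mathbb E[N_j]\,\mathrm{KL}(Q_j,Q'_j)\ge\mathrm{kl}\big(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)\big),$$

where $\mathrm{kl}$ is the binary relative entropy.

Let $\mathcal E$ be the event that the output is within $\epsilon$ of the base feasible set. Its probability is at least $1-\delta$ in the base instance. By Step 4, it is at most $\delta$ in the alternative. The right-hand side is thus at least $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}\ge\frac12\log\frac1\delta$.

Only queries to expert $i$ in block $G$ have different laws in the two instances. Each has divergence at most

$$\mathrm{kl}\big(p,p(1+\theta)\big)\le\frac{p^2\theta^2}{p(1+\theta)\,(1-p(1+\theta))}\le2p\theta^2.$$

In the base instance, the expected number of these queries is therefore at least $\log(1/\delta)/(4p\theta^2)$. Summing over the blocks gives, for every $i\ge2$,

$$\mathbb E[\tau_i]\ge\frac S{8\bar\ell}\cdot\frac{q^2\bar\ell^2\log(1/\delta)}{4\cdot4000^2\,p\,\epsilon^2}\ge c_0\,\frac{\kappa\,q^2S}{p\,\epsilon^2}\log\frac1\delta.\qquad∎$$

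### B.2 Proof of Theorem 3

In the next two lemmas, $\pi$ is a $p$-bounded policy and $\hat\pi$ is its empirical estimate from $N$ independent samples per state. Almost surely, the support of $\hat\pi$ is contained in that of $\pi$. We take $\eta\in(0,1]$ and $\delta\in(0,1)$.

**Lemma 4 (Relative Concentration).** *Let $\mathcal F$ be a finite non-empty family of costs $c>0$, each with $\max W^\pi_c\le\rho\min W^\pi_c$. Put*

$$\Gamma=\frac{6(3+\log\rho)\,\kappa}p,\qquad L=\log\frac{4SA|\mathcal F|}\delta.$$

*If $N\ge544\,\Gamma L/\eta^2$, then with probability at least $1-\delta$ we have $\hat\pi\ge\pi/2$ and*

$$e^{-\eta}W^\pi_c\le W^{\hat\pi}_c\le e^\eta W^\pi_c\qquad\text{for all }c\in\mathcal F.$$

*Proof.* Note that $Np\ge544L$.

**Step 1: Inserting the Samples in Random Order.** For the analysis only, draw $T=2SN$ independent uniform states $s_1,\dots,s_T$, independently of the data. Put $\mu_0=\pi$. At step $t$, reveal the next unused sample $a$ of state $s_t$, and obtain $\mu_t$ by adding

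$$v=\frac{e_a-\pi(\cdot|s_t)}N$$

to $\mu_{t-1}(\cdot|s_t)$. Here $e_a$ is the point mass at $a$. If all samples of $s_t$ have been used, put $\mu_t=\mu_{t-1}$.

After $j$ samples $a_1,\dots,a_j$ of state $s$ have been used, its row equals $(1-j/N)\pi(\cdot|s)+N^{-1}\sum_{l\le j}e_{a_l}$. Thus each $\mu_t$ is a policy whose support is contained in that of $\pi$.

**Step 2: Good Event.** Let $\mathcal E$ be the event that $\mu_T=\hat\pi$ and that $\mu_t\ge\pi/2$ for all $t\le T$.

By the Chernoff bound, a given state is drawn fewer than $N$ times with probability at most $e^{-N/4}$. For $(s,a)$ in the support of $\pi$, the sums $R_j=\sum_{l\le j}(\pi(a|s)-\mathbb 1\{a_l=a\})$ form a martingale with $\mathbb E[e^{R_N/2}]\le e^{N\pi(a|s)/8}$. Doob's inequality gives

$$\mathbb P\Big(\max_{j\le N}R_j\ge N\pi(a|s)/2\Big)\le e^{-Np/8}.$$

Hence $\mathbb P(\mathcal E^c)\le Se^{-N/4}+SAe^{-Np/8}\le\delta/2$.

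**Step 3: The Effect of One Sample.** Fix $c\in\mathcal F$ and let $Z_t(x)=\log\big(W^{\mu_t}_c(x)/W^\pi_c(x)\big)$. Let $\vartheta$ be the first time at which $\mu_t\ge\pi/2$ fails or $\|Z_t\|_\infty>\eta$.

Fix $x$, and condition on the history up to a time $t<\min\{T,\vartheta\}$. The policy $\mu=\mu_t$ has the same support as $\pi$ and is $p/2$-bounded. It also satisfies $\max W^\mu_c\le e^2\rho\min W^\mu_c$. By Lemma 2(i) and Theorem 1, its sensitivities obey

$$\sigma(x,s)\le\frac2p,\qquad\sum_s\sigma(x,s)\le\Gamma. \tag{9}$$

Condition also on $s_{t+1}=s$, and put $U=Z_{t+1}(x)-Z_t(x)$. If no sample remains at $s$, then $U=0$. Otherwise the revealed action $a$ has law $\pi_s:=\pi(\cdot|s)$. Let $\chi_a=d^\mu(x,s)\Delta(s,a)/W^\mu_c(x)$, and take $b$ from Lemma 2(ii). Then

$$U=\log\Big(1+\frac X{1+Y}\Big),\qquad X=\frac{\chi_a-\langle\pi_s,\chi\rangle}N,\qquad Y=\frac{b_a-\langle\pi_s,b\rangle}N.$$

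Write $\sigma=\sigma(x,s)$. On the support, $|\chi_a|\le\sigma$ and $0<b_a\le2/p$. Since $\pi\le2\mu$, Lemma 2 also gives $\langle\pi_s,|\chi|\rangle\le4$ and $\langle\pi_s,b\rangle\le2$. Therefore $\mathbb E X=0$ and

$$|X|\le\frac{2\sigma}N\le\frac4{Np}\le\frac14,\qquad|Y|\le\frac2{Np}\le\frac18,\qquad\mathbb E|X|\le\frac8N,\qquad\mathbb E|Y|\le\frac4N.$$

In particular, $\mathbb E X^2\le16\sigma/N^2$ and $\mathbb E|XY|\le8\sigma/N^2$.

The inequality $|\log(1+y)-y|\le y^2$, valid for $|y|\le1/2$, yields

$$|U-X|\le\tfrac87|XY|+\tfrac{64}{49}X^2,\qquad|U|\le\tfrac32|X|.$$

We conclude that

$$|\mathbb E U|\le\frac{32\,\sigma(x,s)}{N^2},\qquad\mathbb E U^2\le\frac{36\,\sigma(x,s)}{N^2},\qquad|U|\le\frac6{Np}. \tag{10}$$

**Step 4: Accumulating the Steps.** Let $\beta=\pm2L/\eta$. Then $|\beta|\ge1$ and $|\beta U|\le1$. Use $e^y\le1+y+y^2$ for $|y|\le1$, apply (10), and average over the uniform state $s$ with (9). Conditionally on the history up to time $t$, this gives

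$$\mathbb E\big[e^{\beta U}\big]\le1+\frac{68\,\beta^2\,\Gamma}{SN^2}.$$

Iterating over the $T=2SN$ steps of the stopped process,

$$\mathbb E\big[e^{\beta Z_{T\wedge\vartheta}(x)}\big]\le\exp\Big(\frac{136\,\beta^2\,\Gamma}N\Big)\le e^L.$$

By Markov's inequality, $|Z_{T\wedge\vartheta}(x)|>\eta$ has probability at most $2e^{-L}$. A union bound over $x$ and $c$ gives total probability at most $\delta/2$.

Suppose that none of these events occurs and that $\mathcal E$ holds. Then, for every $c$, neither stopping condition is met at time $T\wedge\vartheta$, so $\vartheta>T$. Hence $\|Z_T\|_\infty\le\eta$ and $\mu_T=\hat\pi$, as required. ∎

**Lemma 5 (All Costs at Once).** *Suppose that*

$$N\ge C\,\frac\kappa{p\,\eta^2}\min\left\{\log\frac{eSH}p\,\log\frac{2SA}\delta,\ \ \log\frac1\delta+SA\log\frac{eH}{p\eta}\right\}.$$

*Then, with probability at least $1-\delta$, we have $\hat\pi\ge\pi/2$, and $\|\zeta\|_{\hat\pi}$ and $\|\zeta\|_\pi$ are within a factor $1+\eta$ for every $\zeta\ge0$.*

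*Proof.* Entries of $\zeta$ outside the support of $\pi$ affect neither quantity, so we set them to zero. By homogeneity, assume $\|\zeta\|_\pi=1$. Then $\pi\zeta\le1$, so $\sum_a\zeta(s,a)\le1/p$ for each $s$. We apply Lemma 4 with accuracy $\eta'=\eta/10$ to one of two families, according to which term attains the minimum.

*First family.* Let $\alpha=p/(SH)$, and take the $SA$ costs $c_{s,a}=\mathbb 1_{(s,a)}+\alpha$. Their values lie in $[\alpha H,(1+\alpha)H]$, so we may take $\rho=1+SH/p$. The conclusion of Lemma 4 extends by linearity to non-negative combinations. It thus holds for

$$\sum_{s,a}\zeta(s,a)\,c_{s,a}=\zeta+\alpha\|\zeta\|_1.$$

Under every policy, the constant term adds $\alpha H\|\zeta\|_1\le1$ to the value. Hence

$$|W^{\hat\pi}_\zeta-W^\pi_\zeta|\le2(e^{\eta'}-1)\le4\eta'.$$

*Second family.* Take all costs $\zeta^\circ+1/H$, where $\zeta^\circ\ge0$ vanishes off the support of $\pi$, has entries in $(\eta'/H)\mathbb Z$, and satisfies $\|\zeta^\circ\|_\pi\le1$. There are at most $(1+H/(p\eta'))^{SA}$ of them. Their values under $\pi$ lie in $[1,2]$, so we may take $\rho=2$. As above, $|W^{\hat\pi}_{\zeta^\circ}-W^\pi_{\zeta^\circ}|\le4\eta'$.

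Rounding $\zeta$ down to the grid produces such a $\zeta^\circ$, and lowers the value under any policy by an amount in $[0,\eta']$. Hence $|W^{\hat\pi}_\zeta-W^\pi_\zeta|\le5\eta'$.

In both cases $1-\eta/2\le\|\zeta\|_{\hat\pi}\le1+\eta/2$. The claim follows because $1-\eta/2\ge1/(1+\eta)$. ∎

*Proof of Theorem 3.* The first step of Algorithm 1 recovers the deterministic policy $\pi_{E_1}$ exactly. Let $\mathfrak B'$ be the instance with the true kernel and the empirical policies.

Apply Lemma 5 to each sub-optimal expert, with $\eta=\epsilon/(4q)$ and risk $\delta/(2n)$. The stated $N$ suffices for this. By a union bound and Lemma 1(i), with probability at least $1-\delta/2$,

$$\mathcal H_\infty(\mathcal R_{\mathfrak B},\mathcal R_{\mathfrak B'})\le\epsilon/2.$$

Hoeffding's inequality and a union bound over subsets of states give

$$\mathbb P\big(\|\widehat P(\cdot|s,a)-P(\cdot|s,a)\|_1>\beta\big)\le2^Se^{-m\beta^2/2}.$$

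For $\beta=\epsilon/(4H)$ and the stated $m$, this is at most $\delta/(2SA)$. By a union bound and Lemma 1(ii), with probability at least $1-\delta/2$,

$$\mathcal H_\infty(\mathcal R_{\mathfrak B'},\widehat{\mathcal R})\le\epsilon/2.$$

The triangle inequality completes the proof. ∎

## C Policy Evaluation: Proof of Corollary 1

Since $pH\ge1$, the quantity $K$ is within a factor $2$ of $\kappa SH^2/(p\epsilon^2)$.

**Upper Bound.** View the unknown transition matrix as a $p$-bounded policy in the MDP with $A=S$ in which action $a$ leads to state $a$. Let $V$ be the value function of the reward $r$. The cost $c=1+r$ has value $H+V\in[H,2H]$. Apply Lemma 4 with $\mathcal F=\{c\}$, $\rho=2$ and $\eta=\epsilon/(4H)$. The plug-in estimate has error at most $2H(e^\eta-1)\le\epsilon$, and it uses at most $CK\log(S/\delta)$ samples.

**Lower Bound.** Take $\ell$ as in Appendix B.1. Here $\ell\ge1$, so $\ell\ge\kappa/5$. Form at least $S/(8\ell)$ disjoint corridors with $u=2p$ and absorbing exits, and make any remaining states absorbing. The reward is $1$ at the right exits and $0$ elsewhere.

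The base process follows the walk $K_0$ in every corridor. An alternative follows $K_\theta$ in one corridor, with $\theta=200\epsilon/(H\ell)\le1/\ell$. In these walks, the probabilities of moving right, moving left and staying are at least $2p$, $4p/3$ and $1/4$. All the processes therefore belong to the class.

The value at the middle of a corridor is $H\phi_\theta(\ell)$. By Lemma 3, the base and alternative values differ there by at least $H\theta\ell/84>2\epsilon$. By data processing, one transition sample has divergence at most $\mathrm{kl}(u,u(1+\theta))\le4p\theta^2$.

As in Step 5 of Appendix B.1, each corridor must receive at least $\log(1/\delta)/(8p\theta^2)$ samples in expectation under the base process. Summing over the corridors gives $c_0K\log(1/\delta)$. ∎
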